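# Optimal Online and Stochastic Optimisation with Radial Rescaling in Place of Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what is lost in online and stochastic convex optimisation when the Euclidean projection is replaced by a rescaling towards the origin. Let the feasible set lie in $\mathbb R^d$, and let $\kappa$ be the ratio of its outer and inner radii. The best previous regret bounds that we know of are $O(\kappa\sqrt T)$ and $\tilde O(\sqrt{dT}+\kappa d)$. We show that with $q$ rescalings per round, each returning a supporting hyperplane, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt T+\frac Nq\ln\Big(1+\frac{\kappa}{\sqrt N}\Big)\Big\}\Big),\qquad N=\min\{d,qT\},$$
with universal constants for all $d\ge2$. The price of rescaling is therefore additive, bounded independently of the horizon, and logarithmic in $\kappa$. We also show that stochastic optimisation to accuracy $\epsilon$ takes $\Theta(\epsilon^{-2}+d\ln(1+\kappa^2/(d\epsilon^2)))$ oracle calls. Finally, we give a method with $O(d^2)$ arithmetic per round whose leading regret term depends on neither $d$ nor $\kappa$.

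## 1 Introduction

Projected subgradient descent is the standard way to learn under a convex constraint. Its regret over $T$ rounds is of order $\sqrt T$, whatever the dimension and the shape of the feasible set (Zinkevich, 2003). The projection, however, is an optimisation problem of its own. A simpler way to restore feasibility is to shrink the iterate along the ray to the origin. For a norm ball this takes one evaluation of the norm.

The substitution cannot be made naively. Suppose that we minimise $\langle g,x\rangle$ over the $\ell^1$ ball, starting at the origin, with $g=(1,(d-1)^{-1/2},\dots,(d-1)^{-1/2})$. The rescaled iterates never leave the ray through $-g$. Their value is at least $-2/(1+\sqrt{d-1})$, while the optimum is $-1$. Existing methods correct this by using the normal vector at the rescaled point, but their guarantees are worse than those of projection. The leading term is multiplied either by the asphericity $\kappa$ of the set (Mhammedi, 2022) or by $\sqrt d$ (Mhammedi, 2025), and both bounds grow linearly with $\kappa$. This leaves open which of these losses are necessary.

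We answer this question up to universal constants. With one rescaling per round, the regret exceeds the bound for projected descent by only $O(d\ln(1+\kappa/\sqrt d))$. A matching lower bound holds for randomised learners. It also shows that the factor $\kappa$ cannot be removed when the dimension exceeds the horizon.

The optimal method adds a bounded convex function to the regulariser. This function is built from ellipsoids inscribed in enlargements of the hyperplanes seen so far. Whenever an iterate has to be shrunk, the new hyperplane raises the regularised minimum by enough to pay for the shrinking. The method solves an explicit convex program before each oracle call, so it is economical in calls and not in arithmetic. We therefore also give a rank-one method, which has a dimension-free leading term and a larger additive term.

## 2 Related Work

Rescaling in place of projection appears in the radial subgradient methods of Renegar (2016) and Grimmer (2018). Gouk et al. (2021) use the same step to enforce $\ell^1$ constraints on network weights. Mhammedi (2022) applied it to online learning and obtained regret $O(\kappa\sqrt T)$. Garber and Kretzu (2022) and Lu et al. (2023) proved adaptive regret bounds with separation and membership oracles, again with constants that grow with $\kappa$. The closest work is that of Mhammedi (2025), whose Newton-type method has regret $\tilde O(\sqrt{dT}+\kappa d)$ with $\tilde O(1)$ separation calls per round. Like that method, our rank-one method builds on the online Newton step of Hazan et al. (2007).

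For a fixed objective with exact subgradients, $O(\kappa^2/\epsilon^2)$ calls suffice in any dimension (Dadush et al., 2022), and cutting plane methods need $\tilde O(d)$ calls (Tarasov et al., 1988; Vaidya, 1996). Our Lemma 2 is a regularised form of the volume inequality behind the method of inscribed ellipsoids (Tarasov et al., 1988; Khachiyan, 1990). The convex program that we use, a Gaussian relative entropy under second-order cone constraints, has the form found in confidence-weighted learning (Crammer et al., 2008). Our lower bound adapts the nested functions of Nemirovski and Yudin (1983) and the bit-revealing analysis of Braun et al. (2017) to the gauge of a convex body.

Cutting plane methods localise one fixed solution, whereas an online learner must follow a moving one and stay feasible in every round. Our upper bound adds two things. The progress made by a cut is measured in a way that is compatible with follow-the-regularised-leader. It is also measured at all scales at once, which avoids a logarithmic factor in the horizon.

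## 3 Rescaling-Based Regret Bounds

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. The feasible set $K$ is closed and convex, with $rB\subseteq K\subseteq RB$, and we write $\kappa=R/r$. Its gauge is $\gamma(w)=\inf\{c>0:w\in cK\}$. A *cut* is a pair $(a,b)$ with $\|a\|=1$ and $\langle a,y\rangle\le b$ for all $y\in K$.

Given $w$, a *radial oracle* returns the rescaled point
$$x=\frac{w}{\max\{1,\gamma(w)\}}$$
and, if $w\notin K$, a cut with $\langle a,x\rangle=b$. For a norm ball this amounts to evaluating the norm and one subgradient. A *separation oracle* only reports that $w\in K$, or returns a cut with $\langle a,w\rangle\ge b$. Every radial oracle is a separation oracle, so our lower bounds apply to both.

The learner knows $d,r,R,T$ and a bound $G$, and accesses $K$ through a radial oracle. In round $t$ it makes at most $q$ calls and plays $x_t\in K$. It then receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$, with $\|g_t\|\le G$. Define
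$$\mathrm{Reg}_T=\sup_{u\in K}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad N=\min\{d,qT\},\qquad A=\frac Nq\ln\Big(1+\frac\kappa{\sqrt N}\Big).$$

**Theorem 1.** *Let $\omega=\min\{q,2\}$. There is a deterministic learner that, for every $K$, every radial oracle and every sequence of losses, satisfies*
$$\mathrm{Reg}_T\le GR\big(\sqrt{\omega T}+300A\big).$$

For $q=1$ the first term is $GR\sqrt T$, which is the exact minimax regret on a known Euclidean ball with $d\ge3$ (Abernethy et al., 2008). Always playing the origin gives regret at most $GRT$. The better of these two guarantees is optimal.

**Theorem 2.** *There is a universal $c>0$ such that the following holds for all $d\ge2$ and $\kappa,T,q\ge1$. For every randomised learner there are a set $K$, a radial oracle and a fixed sequence of linear losses with*
$$\mathbb E\,\mathrm{Reg}_T\ge c\,GR\min\{T,\sqrt T+A\}.$$
*This remains true if unused calls can be saved for later rounds. If $\kappa\le\sqrt d$ or $d\ge qT$, then $K$ can be taken to be the unit ball of a norm.*

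These theorems have three consequences. (i) When $d\ge qT$, the minimax regret has order $GR\min\{T,\sqrt T+\kappa\sqrt{T/q}\}$. Thus the bound of Mhammedi (2022) is the best dimension-free one, and matching projection takes order $\kappa^2$ calls per round. (ii) When $q=1$, $T\ge d$ and $\kappa\le\sqrt d$, it has order $GR(\sqrt T+\kappa\sqrt d)$. At the asphericity of the $\ell^1$ ball this is $GR(\sqrt T+d)$, whereas both earlier bounds are at least of order $GR\sqrt{dT}$. (iii) For larger $\kappa$ the dependence is logarithmic, where it was previously linear.

In the stochastic setting, $f$ is a fixed convex function on $K$. At any $x\in K$ we can draw an unbiased estimate of a subgradient, with norm at most $G$. Put
$$D(\epsilon)=d\ln\Big(1+\frac{\kappa^2}{d\epsilon^2}\Big).$$

**Theorem 3.** *For $\epsilon\in(0,1)$, there is a method that returns $\bar x\in K$ with $\mathbb Ef(\bar x)-\min_Kf\le3\epsilon GR$. It uses $\lceil\epsilon^{-2}\rceil$ stochastic subgradients and, in expectation, at most $\lceil\epsilon^{-2}\rceil+14D(\epsilon)$ calls to a separation oracle.*

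*Conversely, let $d\ge2$ and $\epsilon\le1/960$. Every method that returns a feasible point with expected error at most $\epsilon GR$ makes, on some instance, an expected total of $\Omega(\epsilon^{-2}+D(\epsilon))$ subgradient and radial calls.*

The last result concerns learners with little arithmetic per round.

**Theorem 4.** *There is a deterministic learner that uses one radial call and $O(d^2)$ arithmetic operations per round, and satisfies*
$$\mathrm{Reg}_T\le GR\big(\sqrt{2T}+20\kappa d\ln(1+T/d)\big).$$

The proofs are in Appendices A–D. Appendix E treats separation oracles, inexact minimisation and curved losses. By scaling, we assume from now on that $G=R=1$. Then $B/\kappa\subseteq K\subseteq B$, and every cut has $b\ge1/\kappa$.

## 4 Learning with Radial Rescaling

Our methods rely on the fact that a long rescaling produces a deep cut. If $w\notin K$ and the oracle returns $x$ and $(a,b)$, then
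$$\|w-x\|=(\gamma(w)-1)\|x\|\le\gamma(w)-1,\qquad \langle a,w\rangle-b=(\gamma(w)-1)b\ge\frac{\|w-x\|}{\kappa}.\tag{1}$$

### 4.1 Optimising with Inscribed Ellipsoids

For a finite set $C$ of cuts, let
$$P(C)=\{w\in B:\langle a,w\rangle\le b\ \text{ for all }(a,b)\in C\}\supseteq K.$$
For $\rho>0$, put $\sigma^2=\rho^2+1/d$. For $w\in P(C)$, define
$$\begin{aligned}\psi_\rho(w;C)=\min_{X\succ0}\ &\frac{\|w\|^2+\operatorname{tr}X}{\sigma^2}-\ln\det\frac X{\sigma^2}-d\\ \text{s.t. }\ &a^\top Xa\le(b+\rho-\langle a,w\rangle)^2\quad\text{for all }(a,b)\in C.\end{aligned}\tag{2}$$
The constraints say that the ellipsoid $w+X^{1/2}B$ satisfies every cut after it has been relaxed by $\rho$. The relaxation keeps $\psi_\rho$ bounded, even on the boundary of $P(C)$. Evaluating $\psi_\rho$ requires no oracle calls.

#### 4.1.1 The Online Method

Let $J\ge0$ be the least integer for which $\tau=2^{-J}\le A/T$. Set
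$$\Psi(w;C)=\lambda\sum_{k=1}^J2^{-k}\,\psi_{2^{-k}/\kappa}(w;C),\qquad\lambda=\frac{9\omega L}{q}.\tag{3}$$
For Theorem 1 we take $L=1$, $h_0(y)=\|y\|^2/(2\eta)$ with $\eta=1/\sqrt{\omega T}$, and $h_t(y)=\langle g_t,y\rangle$. Write $H_t=h_0+\dots+h_t$. Starting from $C=\emptyset$, round $t$ proceeds as follows.

1. Repeat $q$ times: find a minimiser $w$ of $H_{t-1}+\Psi(\cdot\,;C)$ over $P(C)$, call the oracle at $w$ to obtain $x$, and add the cut, if there is one, to $C$.
2. Among the $q$ pairs $(w,x)$, let $(w_t,x_t)$ have the smallest distance $\|w-x\|$.
3. Play $x_t$ and form $h_t$.

#### 4.1.2 The Stochastic Method

Here one scale is enough. Put $T=\lceil\epsilon^{-2}\rceil$, $\eta=1/\sqrt T$ and $\lambda=T\epsilon/D(\epsilon)$. Start with $H(y)=\|y\|^2/(2\eta)$ and $C=\emptyset$.

Each step finds a minimiser $w$ of $H+\lambda\psi_{\epsilon/\kappa}(\cdot\,;C)$ over $P(C)$ and calls the oracle at $(1-\epsilon)w$. If this point is infeasible, the cut is added to $C$. Otherwise the point becomes the next iterate $x_t$, a stochastic subgradient $g_t$ is drawn there, and $\langle g_t,\cdot\rangle$ is added to $H$. The output is the average of $x_1,\dots,x_T$.

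### 4.2 A Rank-One Method

Let $\eta=\min\{1/\sqrt{2T},1/(16\kappa)\}$, $M_0=I/\eta$ and $w_1=0$. In round $t$, call the oracle at $w_t$ and play the rescaled point $x_t$. If $w_t\in K$, put $\gamma_t=1$ and $s_t=0$. Otherwise put $\gamma_t=\gamma(w_t)$ and $s_t=a/b$. Then update
$$M_t=M_{t-1}+\frac{4s_ts_t^\top}{\gamma_t+\kappa},\qquad w_{t+1}=w_t-M_t^{-1}(g_t+4s_t).$$
No projection is performed. The Sherman–Morrison formula maintains $M_t^{-1}$ in $O(d^2)$ operations.

## 5 Conclusion

We have determined, up to universal constants, the minimax regret and the stochastic oracle complexity of convex learning with radial rescaling. The loss relative to projection is additive, and it behaves like a factor of $\kappa$ only while the dimension exceeds the horizon. The optimal methods solve a convex program before each call, and we do not know whether their rates can be attained with $O(d^2)$ arithmetic per round. Our lower bound uses asymmetric sets to obtain the factor $\ln(\kappa/\sqrt d)$, so norm balls with $\kappa\gg\sqrt d$ may admit a smaller additive term.

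## A Proof of Theorem 1

Write $\|v\|_Q^2=v^\top Qv$. The first lemma collects the elementary properties of (2).

**Lemma 1.** *The function $\psi_\rho(\cdot\,;C)$ is convex on $P(C)$, does not decrease when cuts are added, and satisfies*
$$0\le\psi_\rho(w;C)\le d\ln\Big(1+\frac1{d\rho^2}\Big).$$
*In particular, $\psi_{s/\kappa}\le D(s)$.*

*Proof.* Substitute $X=Y^2$ with $Y\succ0$. The constraints become $\langle a,w\rangle+\|Ya\|\le b+\rho$, and the objective becomes
$$\frac{\|w\|^2+\|Y\|_F^2}{\sigma^2}-2\ln\det\frac Y\sigma-d.$$
Both are jointly convex in $(w,Y)$, so the partial minimum is convex. The joint sublevel sets are compact, so this minimum and those in Section 4.1 are attained. Adding a cut only shrinks the feasible region.

The lower bound follows by applying $t-\ln t-1\ge0$ to the eigenvalues of $X/\sigma^2$. For the upper bound, $X=\rho^2I$ is feasible, and $\|w\|^2+d\rho^2\le d\sigma^2$. ∎

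The next lemma improves on convexity by a constant when a deep cut is added.

**Lemma 2.** *Let $C'=C\cup\{(a,b)\}$, $w\in P(C)$ and $w'\in P(C')$. If $\langle a,w\rangle\ge b+\rho$, then*
$$\psi_\rho\Big(\frac{w+w'}2;C\Big)\le\frac{\psi_\rho(w;C)+\psi_\rho(w';C')}2-\frac19.$$

*Proof.* Let $X$ and $X'$ attain the two minima on the right. Simultaneous diagonalisation gives an invertible $S$ and a positive diagonal $\Lambda$ with $X=SS^\top$ and $X'=S\Lambda^2S^\top$. Put $\bar w=(w+w')/2$, $\Delta=w-w'$ and
$$M=S\Lambda S^\top,\qquad X_1=S\Big(\frac{I+\Lambda}2\Big)^2S^\top,\qquad X_2=M+\frac{\Delta\Delta^\top}4.$$

We first check that $X_1$ and $X_2$ are feasible at $\bar w$. Fix $(a_0,b_0)\in C$, and let $\ell=b_0+\rho-\langle a_0,w\rangle$ and $\ell'=b_0+\rho-\langle a_0,w'\rangle$. Then $\|S^\top a_0\|\le\ell$ and $\|\Lambda S^\top a_0\|\le\ell'$. The triangle inequality and Cauchy–Schwarz give, respectively,
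$$a_0^\top X_1a_0\le\Big(\frac{\ell+\ell'}2\Big)^2,\qquad a_0^\top X_2a_0\le\ell\ell'+\frac{(\ell-\ell')^2}4=\Big(\frac{\ell+\ell'}2\Big)^2.$$
These are the required constraints at $\bar w$.

Next, both $X_1$ and $M$ are at most $(X+X')/2$ in the semidefinite order. Also $\|\bar w\|^2+\|\Delta\|^2/4=(\|w\|^2+\|w'\|^2)/2$. Hence, for $i=1,2$,
$$\|\bar w\|^2+\operatorname{tr}X_i\le\tfrac12\big(\|w\|^2+\operatorname{tr}X+\|w'\|^2+\operatorname{tr}X'\big).$$
We have $\det M=\sqrt{\det X\det X'}$ and $\ln(9/8)\ge1/9$. It therefore suffices to show that $\det X_i\ge\frac98\det M$ for one value of $i$.

If some $\Lambda_{jj}\le1/2$, then
$$\frac{\det X_1}{\det M}=\prod_j\frac{(1+\Lambda_{jj})^2}{4\Lambda_{jj}}\ge\frac98,$$
because that factor is at least $9/8$ and all the others are at least one.

Otherwise $\Lambda\preceq2\Lambda^2$, so $M\preceq2X'$. The hypothesis gives $0<b+\rho-\langle a,w'\rangle\le\langle a,\Delta\rangle$. Since $X'$ satisfies the new constraint, it follows that $a^\top Ma\le2\langle a,\Delta\rangle^2$. By Cauchy–Schwarz,
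$$\frac{\det X_2}{\det M}=1+\frac{\Delta^\top M^{-1}\Delta}4\ge1+\frac{\langle a,\Delta\rangle^2}{4\,a^\top Ma}\ge\frac98.\qquad∎$$

This gain can be collected without using up the curvature of the regulariser.

**Lemma 3.** *Let $\Psi=\sum_k\lambda_k\psi_{\rho_k}$ be a finite sum with $\lambda_k\ge0$, and let $H$ be a convex quadratic with Hessian $Q$. Let $w$ minimise $H+\Psi(\cdot\,;C)$ over $P(C)$, with value $V$. Let $C'=C\cup\{(a,b)\}$, and let $\Gamma$ be the sum of the $\lambda_k$ for which $\langle a,w\rangle\ge b+\rho_k$. Then, for all $y\in P(C')$,*
$$H(y)+\Psi(y;C')\ge V+\tfrac29\Gamma+\tfrac12\|y-w\|_Q^2.$$
*The same holds with $C'=C$ and $\Gamma=0$.*

*Proof.* The function $\tilde H(y)=H(y)-\frac12\|y-w\|_Q^2$ is affine. Put $F=\tilde H+\Psi(\cdot\,;C)$, so that $F(w)=V$. For $v\in P(C)$ and $s\in(0,1]$, compare $w$ with $w+s(v-w)$. Optimality of $w$ and convexity of $F$ give
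$$0\le s\big(F(v)-F(w)\big)+\tfrac{s^2}2\|v-w\|_Q^2.\tag{4}$$
Dividing by $s$ and letting $s\to0$ shows that $F\ge V$ on $P(C)$.

Now evaluate $F$ at $(w+y)/2$. Apply Lemma 2 to the terms counted in $\Gamma$, and convexity and monotonicity to the others. This yields
$$V\le F\Big(\frac{w+y}2\Big)\le\frac{V+\tilde H(y)+\Psi(y;C')}2-\frac\Gamma9,$$
which rearranges to the claim. ∎

It remains to add up the scales.

**Lemma 4.** *With $J$ and $\tau$ as in Section 4.1.1,*
$$T\tau+\frac{18}q\sum_{k=1}^J2^{-k}D(2^{-k})\le300A.$$

*Proof.* We have $T\tau\le A$, so we may assume that $J\ge1$. Put $\nu=\kappa/\sqrt N$.

Suppose that $N=d$. Since $D$ is decreasing,
$$\sum_{k\ge1}2^{-k}D(2^{-k})\le2\int_0^{1/2}D(s)\,ds=d\Big(\ln(1+4\nu^2)+4\nu\arctan\frac1{2\nu}\Big).$$
The first term in the bracket is at most $4\ln(1+\nu)$. The second is at most $\min\{2\pi\nu,2\}\le8\ln(1+\nu)$. The left side of the lemma is therefore at most $217A$.

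Suppose instead that $N=qT$. Since $J\ge1$, we have $\ln(1+\nu)=A/T<1$, and hence $\ln(1+\nu)\ge\nu/2$. Minimality of $J$ gives $\tau>A/(2T)\ge\nu/4$. Using $D(s)\le\kappa^2/s^2$,
$$\frac{18}q\sum_{k=1}^J2^{-k}D(2^{-k})\le\frac{36\kappa^2}{q\tau}\le\frac{144N\nu}q\le288A.\qquad∎$$

*Proof of Theorem 1.* We prove a more general inequality. Let $h_0\ge0$ and $h_1,\dots,h_T$ be convex quadratics, where $h_t$ may depend on $x_t$. For $t\ge1$, assume that $h_t$ is $L$-Lipschitz on $B$ and that $Q_t=\nabla^2H_t$ is positive definite. We claim that, for all $u\in K$,
$$\sum_{t=1}^T\big(h_t(x_t)-h_t(u)\big)\le h_0(u)+\frac\omega2\sum_{t=1}^T\|\nabla h_t(w_t)\|_{Q_t^{-1}}^2+300LA.\tag{5}$$

Consider one call at $w$ with answer $x$, and put $e=\|w-x\|\le1$. By (1), either $e\le\tau$, or there is $k\in\{1,\dots,J\}$ with
$$e\le2^{1-k}\quad\text{and}\quad\langle a,w\rangle\ge b+2^{-k}/\kappa.\tag{6}$$
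In both cases Lemma 3 applies to (3) with $\frac29\Gamma\ge\frac\lambda9(e-\tau)_+$.

Let $C_t$ be the set of cuts after round $t$. Let $V_t$ be the minimum of $H_t+\Psi(\cdot\,;C_t)$ over $P(C_t)$, and put $e_t=\|w_t-x_t\|$. We show that, for all $y\in P(C_t)$,
$$H_{t-1}(y)+\Psi(y;C_t)\ge V_{t-1}+L(e_t-\tau)+\frac1{2\omega}\|y-w_t\|_{Q_{t-1}}^2.\tag{7}$$
For $q=1$ this is Lemma 3. For $q\ge2$, each of the $q$ calls raises the minimum by at least $\frac\lambda9(e_t-\tau)_+$. The left side of (7) is therefore at least $V_{t-1}+2L(e_t-\tau)$. It is also at least $V_{t-1}+\frac12\|y-w_t\|_{Q_{t-1}}^2$, by monotonicity and Lemma 3 at the call that produced $w_t$. Averaging these two bounds gives (7).

Add $h_t(y)$ to both sides of (7) and expand it around $w_t$. Since $h_t(w_t)+Le_t\ge h_t(x_t)$,
$$\begin{aligned}V_t&\ge V_{t-1}+h_t(x_t)-L\tau+\min_{v\in\mathbb R^d}\Big\{\langle\nabla h_t(w_t),v\rangle+\frac1{2\omega}\|v\|_{Q_t}^2\Big\}\\&=V_{t-1}+h_t(x_t)-L\tau-\frac\omega2\|\nabla h_t(w_t)\|_{Q_t^{-1}}^2.\end{aligned}$$
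By Lemma 1 and the inclusion $K\subseteq P(C_T)$,
$$V_0\ge0,\qquad V_T\le H_T(u)+\lambda\sum_{k=1}^J2^{-k}D(2^{-k}).$$
Summing over $t$ and applying Lemma 4 proves (5).

With the choices of Section 4.1.1, the first two terms on the right of (5) total at most $1/(2\eta)+\omega\eta T/2=\sqrt{\omega T}$. Finally, $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle$ by convexity. ∎

## B Proof of Theorem 2

We construct sets that hide $nm$ random signs, of which each call reveals at most two on average. Write $z=z(x)$ for the first coordinate of $x$, and $y_1,\dots,y_n$ for the next $n$ coordinates.

**Lemma 5.** *Let $\kappa\ge4$, $1\le n\le d-1$ and $m\ge1$, and put $\theta=\kappa16^{-m}/(2\sqrt n)$. There is a random convex set $K$, with a radial oracle, such that $B/\kappa\subseteq K\subseteq B$, $\max_Kz\ge1/2$, and the following holds. For every randomised adaptive procedure, with probability at least $1/2$, each of its first $\lfloor nm/4\rfloor$ queries either lies outside $K$ or has*
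$$z\le\frac12-\frac{\min\{\theta,1\}}6.$$
*If $m=1$, the set can be taken to be centrally symmetric.*

*Proof.* Draw independent uniform signs $\xi_{ij}$ for $i\le n$ and $j\le m$. Put $c_{ij}=n^{-1/2}\sum_{l\le j}4^{-l}\xi_{il}$, with $c_{i0}=0$. Define
$$\begin{aligned}\phi_{ij}(x)&=2z+\kappa4^{-j}\Big(\frac{4^{-j}|z|}{2\sqrt n}-\xi_{ij}(y_i-c_{i,j-1}z)\Big),\\ U_{ij}(x)&=2z+\kappa4^{-j}\Big(\frac{4^{-j}|z|}{2\sqrt n}+|y_i-c_{i,j-1}z|\Big).\end{aligned}$$
Each $\phi_{ij}$ is convex and positively homogeneous. It depends only on the first $j$ signs of row $i$, while $U_{ij}$ depends only on the first $j-1$. We need four properties.

(a) We have $\phi_{ij}\le U_{ij}$, and at each $x$ equality holds for at least one value of $\xi_{ij}$.

(b) If $j'>j$, then $U_{ij'}\le U_{ij}$. Indeed, $|c_{i,j'-1}-c_{i,j-1}|\le\frac43\,4^{-j}/\sqrt n$, so
$$U_{ij'}(x)-2z\le\kappa4^{-j}\Big(\Big(\frac1{32}+\frac13\Big)\frac{4^{-j}|z|}{\sqrt n}+\frac14|y_i-c_{i,j-1}z|\Big)\le U_{ij}(x)-2z.$$

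(c) We have $(2+\theta)z\le U_{ij}(x)\le\kappa\|x\|$. The second inequality uses $|c_{i,j-1}|\le1/3$ and $2+\frac\kappa4(\frac18+1+\frac13)\le\kappa$.

(d) The point $u$ with $z=1/2$, $y_i=c_{im}/2$ and all other coordinates zero lies in $B$ and has $\phi_{ij}(u)\le1$. This follows from $\xi_{ij}(c_{im}-c_{i,j-1})\ge\frac23\,4^{-j}/\sqrt n$.

Let $K$ be the set with gauge $\gamma(x)=\max\{\|x\|,\max_{ij}\phi_{ij}(x)\}$. By (a), (c) and (d), it contains $B/\kappa$ and $u$. Order the functions in this maximum with the norm first and the rest lexicographically. At $w\notin K$, the oracle takes the first function that attains the maximum. It computes the subgradient $s$ of that function, using $\operatorname{sign}(0)=0$, and returns $w/\gamma(w)$ with the cut $(s/\|s\|,1/\|s\|)$. Convexity and homogeneity make this a radial oracle.

We reveal the signs gradually, so that a prefix of each row is known at all times. Let $j_i$ be the first hidden position in row $i$. On a query $w$, choose the smallest $i$ that maximises $U_{ij_i}(w)$ among the unfinished rows, and reveal $\xi_{ij_i}$. Call this a *hit* if $\phi_{ij_i}(w)=U_{ij_i}(w)$. Repeat until there is a hit or no hidden sign remains.

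After a hit, (a) and (b) show that every function involving a hidden sign is either smaller at $w$ than the function just revealed, or equal to it and later in the order. The oracle's answer is therefore determined by the revealed signs. Consequently the hidden signs stay independent and uniform given the history. By (a), each reveal is a hit with conditional probability at least $1/2$.

The first $\lfloor nm/4\rfloor$ queries thus reveal at most $nm/2$ signs in expectation. If one of them ends without a hit, then all $nm$ signs have been revealed. By Markov's inequality this has probability at most $1/2$. If a query lies in $K$ and ends with a hit, then (c) gives $(2+\theta)z\le1$. The claim follows because
$$\frac12-\frac1{2+\theta}=\frac{\theta}{4+2\theta}\ge\frac{\min\{\theta,1\}}6.$$

For the symmetric version with $m=1$, use
$$\phi_{i1}(x)=\big|(2+\theta)z-\kappa\xi_{i1}y_i/4\big|,\qquad U_{i1}(x)=(2+\theta)|z|+\kappa|y_i|/4.$$
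Properties (a) and (c) still hold, and (b) is vacuous. Property (d) holds for the point with $z=1/2$ and $y_i=\xi_{i1}/(16\sqrt n)$. The rest of the argument is unchanged. ∎

*Proof of Theorem 2.* Fix a learner, and let $\mathcal R$ be its worst-case expected regret. First take $K=B$ and losses $\pm z$ with independent uniform signs. The expected regret is the mean absolute value of a sum of $T$ signs, which is at least $\sqrt{T/3}$ by comparing second and fourth moments. Hence $\mathcal R\ge\sqrt{T/3}$. If $\kappa<4$, then $A\le\kappa\sqrt N/q\le4\sqrt T$, and we are done.

Otherwise apply Lemma 5 with $n=\lceil N/2\rceil\le d-1$, and use the loss $-z$ in every round. Each round contributes a non-negative amount to the regret. Count the played points as additional queries, so that the first $t$ rounds contain at most $2qt$ queries. Averaging over the random set gives
$$\mathcal R\ge\frac{\min\{\theta,1\}}{12}\,\min\Big\{T,\Big\lfloor\frac{nm}{8q}\Big\rfloor\Big\}.\tag{8}$$
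Put $\nu=\kappa/\sqrt N$, and choose $m$ as follows.

If $N=qT$ or $\kappa\le16\sqrt d$, take $m=1$ and the symmetric set. Then $\theta\ge\nu/32$ and $n/(8q)\le T$. In this case we also have $\min\{T,A\}\le3(N/q)\min\{\nu,1\}$.

Otherwise $N=d$ and $\nu>16$. Take $m=\lfloor\log_{16}\nu\rfloor$. Then $\theta\ge1/2$, and $m$ is at least a constant multiple of $\ln(1+\nu)$.

In both cases (8) gives $\mathcal R\ge c'\min\{T,A\}-1$ for a universal $c'>0$. Combining this with $\mathcal R\ge\sqrt{T/3}$ proves the theorem. ∎

## C Proof of Theorem 3

For the upper bound, let $V$ denote the current minimum in the method of Section 4.1.2. If $(1-\epsilon)w$ is infeasible, then the cut satisfies
$$\langle a,w\rangle\ge\frac b{1-\epsilon}\ge b+\frac\epsilon\kappa.\tag{9}$$
By Lemma 3, this step raises $V$ by at least $2\lambda/9$. Evaluating the objective at the origin shows that $V\le\lambda D(\epsilon)$, so the number $Z$ of such steps is finite.

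At a feasible step, Lemma 3 with $C'=C$ shows that the change in $V$ is at least
$$\langle g_t,w\rangle-\frac\eta2\ge\langle g_t,x_t\rangle-\epsilon-\frac\eta2.$$
Let $u$ minimise $f$ over $K$. Initially $V\ge0$, and at the end $V\le1/(2\eta)+\sum_t\langle g_t,u\rangle+\lambda D(\epsilon)$. Hence
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle+\frac{2\lambda}9Z\le\sqrt T+T\epsilon+\lambda D(\epsilon)\le3T\epsilon.$$
By unbiasedness and convexity, the sum has expectation at least $T(\mathbb Ef(\bar x)-f(u))\ge0$. This gives both $\mathbb Ef(\bar x)-f(u)\le3\epsilon$ and $\mathbb EZ\le13.5D(\epsilon)$.

For the lower bound, we use the classical fact that expected error $\epsilon$ requires $\Omega(\epsilon^{-2})$ stochastic subgradients, even for linear objectives on a known ball (Nemirovski and Yudin, 1983). If $\kappa<4$, then $D(\epsilon)\le16\epsilon^{-2}$ and nothing more is needed.

Otherwise put $\beta=\kappa/(960\epsilon)\ge1$, and apply Lemma 5 to the objective $-z$ with
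$$n=\min\{d-1,\lfloor\beta^2\rfloor\},\qquad m=1+\lfloor\log_{16}(\beta/\sqrt n)\rfloor.$$
Then $\min\{\theta,1\}\ge30\epsilon$. Count the output as one more query. With probability at least $1/2$, none of the first $\lfloor nm/4\rfloor$ queries is a feasible point with error below $5\epsilon$. By Markov's inequality, the output is such a point with probability at least $4/5$. So with probability at least $3/10$, the method makes at least $\lfloor nm/4\rfloor$ radial calls.

If $n=\lfloor\beta^2\rfloor$, then $nm\ge\beta^2/2$. If $n=d-1$, then $nm\ge\frac d2\max\{1,\log_{16}(\beta/\sqrt d)\}$. In either case $nm=\Omega(d\ln(1+\beta^2/d))$, which is $\Omega(D(\epsilon))$ by concavity of the logarithm. The $\epsilon^{-2}$ term absorbs the rounding. ∎

## D Proof of Theorem 4

Fix $u\in K$, and put
$$z_t=\langle s_t,w_t-u\rangle,\qquad\ell_t=\frac{4\|s_t\|_{M_t^{-1}}^2}{\gamma_t+\kappa}.$$
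If $w_t\notin K$, then $\langle s_t,w_t\rangle=\gamma_t$, $\|s_t\|\le\kappa$ and $\langle s_t,u\rangle\le1$. If $w_t\in K$, then $s_t=0$ and $\gamma_t=1$. In every round we therefore have
$$0\le\gamma_t-1\le z_t\le\gamma_t+\kappa,\qquad\ell_t\le4\eta\kappa\le\tfrac14.$$
Expanding the update gives
$$\langle g_t,w_t-u\rangle+4z_t=\tfrac12\|w_t-u\|_{M_{t-1}}^2-\tfrac12\|w_{t+1}-u\|_{M_t}^2+\frac{2z_t^2}{\gamma_t+\kappa}+\tfrac12\|g_t+4s_t\|_{M_t^{-1}}^2.$$
The third term on the right is at most $2z_t$. The fourth is at most
$$\eta+4(\gamma_t+\kappa)\ell_t\le\eta+(\gamma_t-1)+8\kappa\ell_t\le\eta+z_t+8\kappa\ell_t.$$
By (1), $\langle g_t,x_t-w_t\rangle\le\gamma_t-1\le z_t$. The terms in $z_t$ cancel, and summing over $t$ leaves
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac1{2\eta}+\eta T+8\kappa\sum_{t=1}^T\ell_t.$$

The matrix determinant lemma gives $\ell_t=1-\det M_{t-1}/\det M_t\le\ln(\det M_t/\det M_{t-1})$. Since $\operatorname{tr}(\eta M_T)\le d+T$, it follows that $\sum_t\ell_t\le d\ln(1+T/d)$. Finally, $1/(2\eta)+\eta T\le\sqrt{2T}+8\kappa$, and $8\le12d\ln(1+T/d)$. ∎

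## E Extensions of Theorem 1

**Separation oracles.** The proof uses the oracle only through the alternative that $e\le\tau$ or (6) holds. Given $w$, consider the points $p_k=(1-2^{-k})w$ for $0\le k\le J$. Binary search finds the largest $k$ with $p_k\in K$, and we return $x=p_k$. If $k=J$, then $e\le\tau$. Otherwise the calculation in (9) shows that the cut obtained at $p_{k+1}$ satisfies (6) with index $k+1$.

Since $A\ge(\ln2)/q$, we have $J=O(\log(2qT))$. Theorem 1 therefore holds unchanged if each radial call is replaced by $O(\log\log(4qT))$ separation calls.

**Inexact minimisation.** After the substitution in Lemma 1, each minimisation is a convex program with $O(d+Jd^2)$ variables and $O((J+1)qT)$ explicit constraints. Suppose that $w$ is feasible and within $\zeta$ of the optimal value. Then the left side of (4) becomes $-\zeta$, and Lemma 3 loses at most $2\zeta/s+4s\|Q\|$ for any $s\in(0,1]$. There are $qT$ calls, so inverse-polynomial accuracy adds at most one to the regret.

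**Curved losses.** Inequality (5) gives the same additive term for other loss classes. If the losses are $\mu$-strongly convex, take $h_0=0$, $h_t(y)=\langle g_t,y-x_t\rangle+\frac\mu2\|y-x_t\|^2$ and $L=1+2\mu$. Then $Q_t=\mu tI$, and
$$\mathrm{Reg}_T\le\frac{L^2}\mu(1+\ln T)+300LA.$$

If the losses are differentiable and $\alpha$-exp-concave, put $\beta=\min\{1/16,\alpha/2\}$ and
$$h_t(y)=\langle g_t,y-x_t\rangle+\tfrac\beta2\langle g_t,y-x_t\rangle^2.$$
Hazan et al. (2007, Lemma 3) show that $f_t(u)-f_t(x_t)\ge h_t(u)$ for all $u\in K$. Take $h_0(y)=\beta\|y\|^2/2$ and $L=9/8$. Then $Q_t=\beta(I+\sum_{s\le t}g_sg_s^\top)$, and $\nabla h_t(w_t)$ equals $g_t$ times a scalar of magnitude at most $9/8$. The determinant bound used in Appendix D now gives
$$\mathrm{Reg}_T\le\frac\beta2+\frac{2d}\beta\ln\Big(1+\frac Td\Big)+340A.$$
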